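# Bernoulli and Gauss Drop the Determinant: How Often Is the Joint-MAP Wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Bernoulli-Gaussian model, the marginal-MAP is the most reliable estimator of the support of a sparse signal. The joint-MAP omits its log-determinant term, and one compensates by retuning the sparsity hyper-parameter. We ask how much this substitution can increase the probability of a wrong support when nothing is assumed about the forward operator or the noise level. For $N$ unknowns, each active with probability $p\in[1/N,1/2]$, the worst-case ratio of the two error probabilities is $\exp\Theta(\sqrt{N\log(1/p)})$. For fixed $p$, we also locate a threshold at $N^{1/3}$, up to a logarithmic factor. If the marginal-MAP errs with probability $e^{-E}$ and $E\gg N^{1/3}\log^{2/3}N$, then the tuned joint-MAP errs with probability $e^{-(1-o(1))E}$. Yet there are operators with normalized columns for which $E\ge cN^{1/3}$, while the entire joint-MAP path misses the true support with probability tending to one.

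*Keywords:* Bernoulli-Gaussian prior, joint-MAP, marginal-MAP, support recovery, error exponents

*2020 MSC:* 62F15, 62J07, 62C10

## 1. Introduction

Consider the observation of a sparse source $\mathbf x\in\mathbb R^N$ through a known operator $\mathbf H\in\mathbb R^{M\times N}$,

$$\mathbf y=\mathbf H\mathbf x+\mathbf e,\qquad \mathbf e\sim\mathcal N(0,\sigma_e^2\mathbf I_M).\tag{1}$$

In the Bernoulli-Gaussian (BG) model (Mendel, 1983), the entries of $\mathbf x$ are independent, and independent of the noise. Each follows $\mathcal N(0,\sigma_r^2)$ with probability $p\in(0,1/2]$ and is zero otherwise.

The support of $\mathbf x$ has two classical Maximum *a Posteriori* (MAP) estimators (Champagnat et al., 1996). The marginal-MAP integrates the amplitudes out, and minimizes the probability of error. The joint-MAP maximizes over the amplitudes, which gives least squares with $\ell_0$ and ridge penalties (Soussen et al., 2011). The two criteria differ by a log-determinant.

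Barbault, Kowalski and Soussen (preprint) argue that the joint-MAP, with a modified hyper-parameter, can stand in for the marginal-MAP. They enclose the marginal criterion between two joint criteria, and give conditions under which one support minimizes both. The estimators coincide when the columns of $\mathbf H$ are orthogonal with equal norms. However, closeness of two criteria does not say how often their minimizers are correct. This suggests the following question.

> *On the same operator, how much more often than the marginal-MAP can the best-tuned joint-MAP be wrong?*

The results we know address different comparisons. Guarantees for $\ell_0$ methods assume a Gaussian design or a quantitative identifiability condition, together with sufficiently large amplitudes (Wainwright, 2009; Arias-Castro and Lounici, 2014; Guo et al., 2020). For Gaussian designs, Gao and Aragam (2025) show that subset selection has minimax sample complexity, while Gao et al. (2023) improve on it for structured covariances. Sokolić et al. (2016) give conditions under which a mismatched subspace classifier has no error floor as the noise vanishes. Gassiat et al. (1992) study the defects of joint maximization for estimating hyper-parameters. None of these works bounds the ratio of the two error probabilities for an arbitrary operator. The use of such a worst-case ratio is borrowed from universal hypothesis testing (Feder and Merhav, 2002).

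*Contributions.* Let $P_{\mathcal M}=e^{-E}$ be the error probability of the marginal-MAP, and $P^*_{\mathcal J}$ that of the best-tuned joint-MAP. The main result is that, for large $N$ and $1/N\le p\le 1/2$,

$$\exp\Big(c\sqrt{N\log(1/p)}\Big)\ \le\ \sup_{M,\mathbf H,\sigma_e,\sigma_r}\frac{P^*_{\mathcal J}}{P_{\mathcal M}}\ \le\ \exp\Big(C\sqrt{N\log(1/p)}\Big),\tag{2}$$

where $c,C>0$ are absolute constants.

Section 2 relates both errors to the conditioning of random submatrices of $\mathbf H$. Section 3 gives the upper bound in (2), together with a guarantee for the hyper-parameter of Barbault et al. (Theorem 3.1). It also shows that, for fixed $p$, the logarithm of the ratio is $O((NE)^{1/4}\sqrt{\log N})$ (Theorem 3.2). Section 4 constructs operators with normalized columns that give the lower bound in (2) and match Theorem 3.2 up to the factor $\sqrt{\log N}$. On some of them the joint-MAP is inconsistent although $P_{\mathcal M}\le e^{-cN^{1/3}}$ (Theorem 4.2).

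## 2. The two Maxima A Posteriori and their errors

### 2.1. Criteria and error probabilities

Replacing $(\mathbf H,\mathbf x,\mathbf y)$ by $(\sigma_r\mathbf H/\sigma_e,\mathbf x/\sigma_r,\mathbf y/\sigma_e)$, we assume that $\sigma_e=\sigma_r=1$. Columns of equal norm then correspond to a normalized operator at some signal-to-noise ratio.

Supports are subsets of $[N]=\{1,\dots,N\}$. The true support $S^\star$ has law $\mu_p(S)=p^{|S|}(1-p)^{N-|S|}$. We write $K=|S^\star|$, and $\mathbb P_S$ for probability given $S^\star=S$. Let $\mathbf H_S$ gather the columns $\mathbf h_i$, $i\in S$, and set

$$\Gamma_S=\mathbf I+\mathbf H_S\mathbf H_S^\top,\qquad D_S=\det\Gamma_S,$$

$$Q_S=\mathbf y^\top\Gamma_S^{-1}\mathbf y=\min_{\operatorname{supp}\mathbf z\subseteq S}\big\{\|\mathbf y-\mathbf H\mathbf z\|^2+\|\mathbf z\|^2\big\}.\tag{3}$$

Under $\mathbb P_S$, the data have the density $f_S$ of $\mathcal N(0,\Gamma_S)$.

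*Marginal-MAP.* With $\lambda=\log\frac{1-p}{p}$, this estimator minimizes

$$\mathcal M(S;\lambda)=\tfrac12Q_S+\tfrac12\log D_S+\lambda|S|.$$

Its error probability $P_{\mathcal M}=e^{-E}$ is the smallest among all estimators of $S^\star$.

*Joint-MAP.* For a hyper-parameter $\kappa\ge0$, this estimator minimizes

$$\mathcal J(S;\kappa)=\tfrac12Q_S+\kappa|S|.$$

Its error probability, with ties counted as errors, is $P_{\mathcal J}(\kappa)$. We set $P_{\mathcal J}^*=\inf_\kappa P_{\mathcal J}(\kappa)$. The value proposed by Barbault et al. is

$$\kappa(\lambda)=\lambda+\tfrac12\log(1+\|\mathbf H\|^2).$$

Our lower bounds concern the quantity

$$P^\circ=\mathbb P\big(\exists T:\ |T|=K,\ Q_T<Q_{S^\star}\big)\le P_{\mathcal J}^*.$$

On this event, the joint-MAP fails for all $\kappa$ simultaneously, and also fails if it is told the true cardinality.

### 2.2. A quantity that controls both errors

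For a nonempty support $U$, let $\mathbf G_U=\mathbf I+\mathbf H_U^\top\mathbf H_U$. Define

$$\theta(U)=\|\mathbf G_U^{-1}\|^{1/2},\qquad\theta(\emptyset)=0,\qquad \Phi_p=\sum_U\mu_p(U)\theta(U).$$

Thus $\theta(U)$ is the largest directional posterior standard deviation of the amplitudes when $U$ is known. It increases with $U$ by Cauchy interlacing. It is at most $1$, and equals $1$ when $|U|>M$.

The first lemma says that a reliable marginal-MAP forces $\theta$ to be small on average. Proofs are collected in Appendix A.

**Lemma 2.1.** *For every $\mathbf H$,*

$$\tfrac12e^{-\kappa(\lambda)}\le\Phi_p\le NP_{\mathcal M},\qquad \Phi_p\sqrt{\log(e/\Phi_p)}\le 2N\sqrt{1+N\log(1/p)}\;P_{\mathcal M}.$$

Now consider a true support $S$ and a rival $T\ne S$. We always write

$$a=|S\setminus T|,\qquad b=|T\setminus S|,\qquad \nu=a+b.$$

An integer $j$ is *admissible* if $\min(b,2)\le j\le b$. For such $j$, let

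$$\theta_j(S,T)=\min\{\theta(S\cup X):\ X\subseteq T\setminus S,\ |X|=j\}.$$

The matrix $\mathbf H_{S\cup T}$ may be very rank-deficient. The next lemma only requires that *some* $j$ columns of the rival can be added to $S$ without spoiling the conditioning.

**Lemma 2.2.** *If $j$ is admissible and $\sqrt{2+\kappa}\,\max\{\theta_j(S,T),e^{-\kappa}\}\le\beta\le1$, then*

$$\mathbb P_S\big(\mathcal J(T;\kappa)\le\mathcal J(S;\kappa)\big)\le e^{\nu}\beta^{\max\{1,\ j/2,\ |a-b|/2\}}.$$

Summing over rivals gives the form used below.

**Lemma 2.3.** *Fix $S$ and $\vartheta,\Delta\ge0$. Suppose that every $T\neq S$ has an admissible $j$ such that $\theta_j(S,T)\le\vartheta$ and*

$$\Delta\max\{j,|a-b|\}\ge2\nu\log(15N/\nu).\tag{4}$$

*Then, under $\mathbb P_S$, the joint-MAP errs with probability at most $e^\Delta\sqrt{2+\kappa}\,(\vartheta+e^{-\kappa})$.*

## 3. Guarantees for an arbitrary operator

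### 3.1. The ratio of the error probabilities

**Theorem 3.1.** *For an integer $1\le m\le N$, let*

$$\Delta_m=\sqrt{12\,m\log(8N/m)\log(6/p)}+6\log(15N/p).$$

*For every $\mathbf H$ and every $\kappa\ge0$,*

$$P_{\mathcal J}(\kappa)\le(N+1)e^{2\Delta_m}\sqrt{2+\kappa}\,(\Phi_p+e^{-\kappa})+\mathbb P(m<K\le M).\tag{5}$$

*In particular, with $m=\min(M,N)$,*

$$P_{\mathcal J}\big(\log(1/\Phi_p)\big)\le e^{3\Delta_m}P_{\mathcal M},\qquad P_{\mathcal J}(\kappa(\lambda))\le e^{3\Delta_m}\sqrt{2+\kappa(\lambda)}\;P_{\mathcal M}.\tag{6}$$

Since $\Delta_m\le\Delta_N$, this gives the upper bound in (2). Neither hyper-parameter in (6) depends on the data. The second inequality is a statistical guarantee for $\kappa(\lambda)$ that needs no orthogonality.

The square root comes from a balance. If $\theta_j\approx e^{-\Delta}$, then $j\approx N/\Delta$ additional columns suffice to defeat all $2^N$ rivals. Controlling these columns through $\Phi_p$ involves supports whose prior probability is smaller by about $p^{j}$. The costs $\Delta$ and $j\log(1/p)$ agree when $\Delta\approx\sqrt{N\log(1/p)}$.

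The free parameter $m$ is useful for very sparse signals. With $m=\min\{N,\lceil e^2Np+E\rceil\}$, the binomial tail bound gives $\mathbb P(K>m)\le e^{-E}$. For $p\ge1/N$, Equation (5) and Lemma 2.1 then yield

$$\log(P^*_{\mathcal J}/P_{\mathcal M})=O\big(\sqrt{Np+E}\,\log N\big).$$

### 3.2. The error exponents

For fixed $p$, Theorem 3.1 is informative when $E\gg\sqrt N$. Smaller exponents are reached by adding a small random set of columns to the support. This is the sprinkling device of percolation theory (Grimmett, 1999). The argument is related in spirit to the correction of random errors by codes over large alphabets (Rudra and Uurtamo, 2010), where a minimum distance is assumed.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds. Let $N\ge2$ and $\Omega=(NE)^{1/4}\sqrt{\log N}$. For every $\mathbf H$ and every $\kappa\geq 0$,*

$$P_{\mathcal J}(\kappa)\le e^{C\Omega/p}\sqrt{2+\kappa}\,(P_{\mathcal M}+e^{-\kappa}),\qquad\text{and}\qquad P_{\mathcal J}(E)\le e^{C\Omega/p}P_{\mathcal M}.$$

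Consequently, $P^*_{\mathcal J}\le\sqrt{P_{\mathcal M}}$ as soon as $E\ge(2C/p)^{4/3}N^{1/3}\log^{2/3}N$. Moreover, for fixed $p$ and any sequence of operators,

$$\frac{E}{N^{1/3}\log^{2/3}N}\to\infty\quad\Longrightarrow\quad\frac{\log P^*_{\mathcal J}}{\log P_{\mathcal M}}\to1.$$

## 4. Operators on which the determinant matters

### 4.1. A two-scale construction

Take a Gaussian matrix with slightly more rows than active columns. Leave a small fraction of the columns *weak*, and multiply the other, *strong*, columns by a very large factor.

There are exponentially many sets of inactive strong columns. One of them reproduces the contribution of most weak sources by chance, using tiny amplitudes. The joint-MAP prefers this set, because tiny amplitudes have a small ridge penalty. The marginal-MAP rejects it, because its determinant is large. A single additional row equalizes the column norms and preserves this behavior.

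**Proposition 4.1.** *For each $\rho\in(0,1/2]$, there is $\gamma\in(0,1)$ such that the following holds for $N$ large enough in terms of $\rho$. Let $p\in(0,1/2]$, and let $k_0,d$ be integers with*

$$\rho N\le k_0\le 3N/4,\qquad N^{1/4}\le d\le N^{3/4}.$$

*There is an operator with $M=k_0+2d+1$ rows and columns of equal norm such that*

$$P_{\mathcal M}\le2\,\mathbb P(K>k_0+d)+2e^{-\gamma N/d}\,\mathbb P(K\ge k_0-d),\tag{7}$$

$$P^\circ\ge(1-o(1))\,\mathbb P(k_0\le K\le k_0+d).\tag{8}$$

*The term $o(1)$ depends only on $\rho$ and $N$.*

### 4.2. Sharpness of the guarantees

**Theorem 4.2.** *For large $N$, each of the following is achieved by an operator with $M\le N$ rows and columns of equal norm.*

1. *For $1/N\le p\le1/2$, with an absolute constant $c>0$,*
$$P^\circ\ge\exp\big(c\sqrt{N\log(1/p)}\big)P_{\mathcal M}.$$
2. *For fixed $p$,*
$$P_{\mathcal M}\le\exp(-c_pN^{1/3})\qquad\text{and}\qquad P^\circ=1-o(1).$$
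3. *For fixed $p$ and any $E_0\in[N^{1/3},N/16]$,*
$$E_0\le E\le C_pE_0\qquad\text{and}\qquad P^\circ\ge\exp\big(c_p(NE)^{1/4}\big)P_{\mathcal M}.$$

*Here $c_p,C_p>0$ depend only on $p$.*

The first item completes (2). The second and third show that the powers $1/3$ and $1/4$ in Section 3.2 cannot be lowered. All three are stated for $P^\circ$, so a data-driven choice of $\kappa$ does not help.

## 5. Conclusion

Dropping the log-determinant and retuning one scalar multiplies the error probability by $\exp\Theta(\sqrt{N\log(1/p)})$ in the worst case. For fixed $p$, this loss is negligible on the logarithmic scale once the marginal-MAP exponent exceeds $N^{1/3}$ by a large multiple of $\log^{2/3}N$. At the scale $N^{1/3}$, it can destroy consistency.

Some gaps remain. We have not determined whether the factor $\log^{2/3}N$ is needed, nor the threshold when $p\to0$. The lower bounds use very high signal-to-noise ratios and have very small constants, so they limit what can be guaranteed rather than describe typical operators. They also concern a single hyper-parameter. Whether a separate weight for each column improves the order in (2) is open.

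## Appendix A. Proofs

For $\mathbf B\succ0$, we have $\det(\mathbf B+\mathbf h\mathbf h^\top)=(1+\mathbf h^\top\mathbf B^{-1}\mathbf h)\det\mathbf B$. Hence $D_U$ increases with $U$, and

$$\det(\mathbf B+t\,\mathbf h\mathbf h^\top)\ge t\det(\mathbf B+\mathbf h\mathbf h^\top),\qquad0\le t\le1.\tag{A.1}$$

### Appendix A.1. Proof of Lemma 2.1

For nonempty $U$, we have $\theta(U)\ge(1+\|\mathbf H\|^2)^{-1/2}$. Thus $\Phi_p\ge p(1+\|\mathbf H\|^2)^{-1/2}\ge e^{-\kappa(\lambda)}/2$.

For $i\in U$, let $\eta_i(U)=(D_{U\setminus i}/D_U)^{1/2}$. Since $D_U=\det\mathbf G_U$, Cramer's rule gives $\eta_i(U)^2=(\mathbf G_U^{-1})_{ii}$. Bounding the norm by the trace,

$$\max_{i\in U}\eta_i(U)\le\theta(U)\le\sum_{i\in U}\eta_i(U).\tag{A.2}$$

After whitening by $\Gamma_{U\setminus i}$ and rotating, $f_{U\setminus i}$ and $f_U$ differ in one coordinate only, where their variances are $1$ and $\eta_i(U)^{-2}$. Therefore $\int\min(f_U,f_{U\setminus i})=\omega(\eta_i(U))$, where

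$$\omega(\eta)=\int\min\{\varphi(t),\eta\varphi(\eta t)\}\,dt$$

and $\varphi$ is the standard normal density.

The integrand is at least $\eta\varphi(t)$, so $\omega(\eta)\ge\eta$. On $|t|\le\sqrt{2\log(1/\eta)}$, it is at least $\eta\varphi(0)e^{-1/(2e)}$, so $\omega(\eta)\ge0.9\,\eta\sqrt{\log(1/\eta)}$. Together these give $\omega(\eta)\ge\frac12\eta\sqrt{\log(e/\eta)}$.

The marginal-MAP errs whenever it misjudges whether $i\in S^\star$. Pair each $U\ni i$ with $U\setminus i$, and note that $\mu_p(U\setminus i)\ge\mu_p(U)$. This gives

$$P_{\mathcal M}\ge\sum_{U\ni i}\mu_p(U)\,\omega(\eta_i(U)).$$

Sum over $i$ and use (A.2). With $\bar\theta=\theta([N])$, we obtain

$$NP_{\mathcal M}\ge\Phi_p,\qquad NP_{\mathcal M}\ge\tfrac12\Phi_p\sqrt{\log(e/\bar\theta)}.$$

Finally, $\Phi_p\ge p^N\bar\theta$ implies $\log(e/\Phi_p)\le(1+N\log(1/p))\log(e/\bar\theta)$. ∎

### Appendix A.2. Proof of Lemmas 2.2 and 2.3

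Let $A=S\setminus T$, $B=T\setminus S$ and $U=S\cup T$. Denote by $P_{S\to T}$ the probability in Lemma 2.2. For $0<t<1$, Markov's inequality and a Gaussian integral give

$$P_{S\to T}\le e^{t\kappa(a-b)}\,\mathbb E_S\,e^{t(Q_S-Q_T)/2}=e^{t\kappa(a-b)}\left(\frac{D_T}{\det((1-t)\Gamma_T+t\Gamma_S)}\right)^{1/2}.$$

The matrix in the denominator is $\Gamma_{S\cap T}+(1-t)\mathbf H_B\mathbf H_B^\top+t\mathbf H_A\mathbf H_A^\top$. Applying (A.1) to each column of $B$, its determinant is at least

$$(1-t)^bD_T\det\big(\mathbf I+t(\Sigma-\mathbf I)\big),\qquad\Sigma=\mathbf I+\mathbf H_A^\top\Gamma_T^{-1}\mathbf H_A.$$

By the Woodbury identity, $\Sigma$ is the Schur complement of $\mathbf G_T$ in $\mathbf G_U$. Thus $\Sigma^{-1}=(\mathbf G_U^{-1})_{AA}$.

Write $\theta_j=\theta_j(S,T)$. The matrix $\mathbf G_U$ has a principal submatrix of order $|S|+j$ whose eigenvalues are all at least $\theta_j^{-2}$. By interlacing, $\mathbf G_U^{-1}$ has at least $|S|+j$ eigenvalues not exceeding $\theta_j^2$. Delete the $|T|$ rows and columns indexed by $T$ and interlace again. It follows that at least $j+a-b$ eigenvalues of $\Sigma$ are at least $\theta_j^{-2}$.

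Every eigenvalue $\sigma\ge1$ of $\Sigma$ satisfies $1+t(\sigma-1)\ge\max(1,t\sigma)$. Hence

$$P_{S\to T}\le e^{t\kappa(a-b)}(1-t)^{-b/2}\big(\theta_j/\sqrt t\big)^{(j+a-b)_+}.\tag{A.3}$$

There are three cases.

- If $a\ge b$, take $t=1/(2+\kappa)$. The bound is at most $e^{a-b}2^{b/2}\beta^{j+a-b}$, and $j+a-b\ge1$ because $T\ne S$ and $j$ is admissible.
- If $(a,b)=(0,1)$, take $t=1-1/(2+\kappa)$. The bound is at most $e^{1-\kappa}\sqrt{2+\kappa}\le e\beta$.
- If $a<b$ and $b\ge2$, take $t=1/2$ and put $r=b-a$. The bound is at most $2^{b/2}\beta^{r/2+(j-r)_+}$. The exponent is at least $\max(r,j)/2\ge1$.

This proves Lemma 2.2.

For Lemma 2.3, let $\beta=\sqrt{2+\kappa}\,(\vartheta+e^{-\kappa})$. We may assume that $e^\Delta\beta<1$. If $\ell\ge1$ is the exponent in Lemma 2.2, then (4) gives

$$\beta^\ell=(e^\Delta\beta)^\ell e^{-\Delta\ell}\le e^\Delta\beta\,\Big(\frac{\nu}{15N}\Big)^\nu.$$

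There are at most $(eN/\nu)^\nu$ rivals for each $\nu$. The union bound is thus at most $e^\Delta\beta\sum_{\nu\ge1}(e^2/15)^\nu\le e^\Delta\beta$. ∎

### Appendix A.3. Proof of Theorem 3.1

Write $\Delta=\Delta_m$ and define

$$R(S)=\sum_{X\subseteq[N]\setminus S}\frac{\mu_p(S\cup X)}{\mu_p(S)}\binom{|S|+|X|}{|X|}^{-1}\theta(S\cup X).$$

Grouping terms according to $U=S\cup X$ gives

$$\sum_S\mu_p(S)R(S)=\sum_U(|U|+1)\mu_p(U)\theta(U)\le(N+1)\Phi_p.\tag{A.4}$$

Fix $S$ with $k=|S|\le m$. We verify the hypotheses of Lemma 2.3 with $\vartheta=e^\Delta R(S)$.

If $b=0$, take $j=0$, so that $\theta_0=\theta(S)\le R(S)$. Otherwise, set

$$s=\log\frac{e(1+k/b)}{p},\qquad j=\min\{b,\lfloor\Delta/s\rfloor\}.$$

Since $\Delta\ge2s$, this $j$ is admissible. Keep only the terms of $R(S)$ with $X\subseteq T\setminus S$ and $|X|=j$. Their prior ratio is at least $p^j$, so

$$\theta_j(S,T)\le R(S)\,p^{-j}\binom{k+j}{j}\Big/\binom bj\le R(S)\Big(\frac{e(k+j)}{pb}\Big)^j\le R(S)e^{js}\le\vartheta.$$

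It remains to check (4). If $j=b$ or $|a-b|\ge\nu/3$, then $\max\{j,|a-b|\}\ge\nu/3$, and (4) follows from $\Delta\ge6\log(15N)$.

Otherwise, $a,b>\nu/3$ and $j\ge\Delta/(2s)$. As $a\le m$, we can write $\nu=3me^{-z}$ with $z\ge0$. Let $\alpha=\log(8N/m)$ and $\alpha'=\log(6/p)$, both of which exceed $2$. We have $\log(15N/\nu)\le\alpha+z$. Also $1+k/b\le2e^z$, so $s\le\alpha'+z$. Therefore

$$4s\nu\log(15N/\nu)\le12m\,e^{-z}(\alpha+z)(\alpha'+z)\le12m\alpha\alpha'e^{-z}(1+z/2)^2\le\Delta^2,$$

which implies (4).

The conditional error probability is thus at most $e^{2\Delta}\sqrt{2+\kappa}\,(R(S)+e^{-\kappa})$. The same bound holds trivially when $|S|>M$, since then $R(S)\ge\theta(S)=1$. Averaging with (A.4) proves (5).

For $m=\min(M,N)$, the last term of (5) vanishes. Both inequalities in (6) then follow from Lemma 2.1, because $e^\Delta\ge(15N/p)^6$ exceeds $4\sqrt2\,N(N+1)\sqrt{1+N\log(1/p)}$. ∎

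### Appendix A.4. Proof of Theorem 3.2

If $\Omega\ge E$, both bounds are trivial for $C\ge1$. Assume that $\Omega<E$. Since $\Omega^4=NE\log^2N$, we get

$$\Omega^3\ge N\log^2N\ge\log^3N.\tag{A.5}$$

In particular, $\delta=\log N/(2\Omega)$ is at most $1/2$.

Let $X$ contain each index of $[N]$ independently with probability $\delta$, and put $R'(S)=\mathbb E\,\theta(S\cup X)$. Then

$$\sum_S\mu_p(S)R'(S)=\Phi_{p'},\qquad p'=p+\delta(1-p).$$

For a rival $T$, take $j=b$ if $b\le2$, and $j=2+\lfloor\delta(b-2)\rfloor$ otherwise. This $j$ is admissible and $j\ge\delta b$. Hence $\max\{j,|a-b|\}\ge\delta\nu/3$, and (4) holds with $\Delta=(6/\delta)\log(15N)$.

A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Treating $\min(b,2)$ elements of $T\setminus S$ separately, we get $\mathbb P(|X\cap(T\setminus S)|\ge j)\ge\delta^2/2$. By monotonicity of $\theta$, it follows that $\theta_j(S,T)\le2R'(S)/\delta^2$. Lemma 2.3 now yields

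$$P_{\mathcal J}(\kappa)\le(15N)^{6/\delta}\sqrt{2+\kappa}\,\big(2\delta^{-2}\Phi_{p'}+e^{-\kappa}\big).\tag{A.6}$$

To return from $p'$ to $p$, write

$$\log\frac{\mu_{p'}(U)}{\mu_p(U)}=N\,\mathrm{KL}(p'\|p)+(|U|-Np')\log\Big(1+\frac{\delta}{p(1-\delta)}\Big).$$

The Bernoulli divergence satisfies $\mathrm{KL}(p'\|p)\le(p'-p)^2/(p(1-p))\le\delta^2/p$. When $|U|\le Np'+\sqrt{NE/2}$, the log-ratio is therefore at most

$$\frac{N\delta^2+\delta\sqrt{2NE}}{p}\le\frac{\Omega/4+\Omega/\sqrt2}{p}\le\frac\Omega p,$$

where we used (A.5). The other supports have $\mu_{p'}$-mass at most $e^{-E}$, by Hoeffding's inequality. Using $\theta\le1$ and Lemma 2.1,

$$\Phi_{p'}\le e^{\Omega/p}\Phi_p+e^{-E}\le2Ne^{\Omega/p}P_{\mathcal M}.$$

Insert this in (A.6). We have $(6/\delta)\log(15N)\le60\,\Omega$. By (A.5) and $E\le2\Omega^4$, the quantities $\log(4N/\delta^2)$ and $\log(2+E)$ are also $O(\Omega)$. Both bounds follow. ∎

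### Appendix A.5. Sparse approximation by Gaussian columns

The accidental fit in Proposition 4.1 is supplied by a second moment argument.

**Lemma A.1.** *Fix $c_0>0$. Let $\mathbf Y$ be a standard Gaussian matrix with $k+j$ rows, where $k\le N$ and $1\le j\le3N^{3/4}$. Let $\mathcal F$ be a family of $(k+1)$-sets of columns, all containing the column $0$ and at least one other common column. Assume that $|F\setminus F'|\ge c_0N$ for distinct $F,F'\in\mathcal F$, and that*

$$0<\varepsilon\le1/N,\qquad|\mathcal F|\big(\varepsilon/(3\sqrt j)\big)^j\ge N.$$

*With probability $1-o(1)$, some $F\in\mathcal F$ supports a unit vector $\mathbf u$ such that the first $k$ entries of $\mathbf Y\mathbf u$ vanish, $\|\mathbf Y\mathbf u\|\le\varepsilon$, and $|u_0|\ge1/N$. The term $o(1)$ depends only on $c_0$ and $N$.*

*Proof.* Split $\mathbf Y$ into its first $k$ rows $\mathbf Y'$ and its last $j$ rows $\mathbf Y''$. Let $\mathbf u_F$ be a unit vector supported on $F$ with $\mathbf Y'\mathbf u_F=0$. Up to sign, it is almost surely unique and uniformly distributed on the sphere.

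Given $\mathbf Y'$, the event $\mathcal A_F=\{\|\mathbf Y''\mathbf u_F\|\le\varepsilon\}$ has probability

$$\varpi=\mathbb P(\chi_j^2\le\varepsilon^2)\ge\big(\varepsilon/(3\sqrt j)\big)^j.$$

For $F\ne F'$, put $r=\langle\mathbf u_F,\mathbf u_{F'}\rangle$. Bounding the joint Gaussian density by its maximum gives

$$\mathbb P(\mathcal A_F\cap\mathcal A_{F'}\mid\mathbf Y')\le e^{\varepsilon^2}\varpi^2(1-r^2)^{-j/2}.\tag{A.7}$$

We show that the last factor has mean $1+o(1)$. Let $C=F\cap F'$, $B=F'\setminus F$ and $b=|B|\geq c_0N$. Let $\Pi$ project onto the orthogonal complement of the range of $\mathbf Y'_C$. This complement has dimension $b-1$, so the kernel of $\Pi\mathbf Y'_B$ is spanned by a unit vector $\mathbf s$. On the coordinates $(C,B)$,

$$\mathbf u_{F'}=\pm\frac{(-\boldsymbol\psi,\mathbf s)}{\sqrt{1+\|\boldsymbol\psi\|^2}},\qquad\boldsymbol\psi=(\mathbf Y'_C)^{+}(\mathbf I-\Pi)\mathbf Y'_B\mathbf s,$$

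where $+$ denotes the pseudo-inverse.

Given $\mathbf Y'_F$, the matrices $\Pi\mathbf Y'_B$ and $(\mathbf I-\Pi)\mathbf Y'_B$ are independent. Thus, given $\mathbf Y'_F$ and $\Pi\mathbf Y_B'$, the variable $\xi=\langle(\mathbf u_F)_C,\boldsymbol\psi\rangle$ is centered Gaussian with variance at most $\|(\mathbf Y'_C)^+\|^2$. Since $|\xi|\le\|\boldsymbol\psi\|$, we have $r^2\le\xi^2/(1+\xi^2)$, that is,

$$(1-r^2)^{-1}\le1+\xi^2.$$

We use the following bound of Halko et al. (2011, Proposition 10.4). A standard Gaussian $n_1\times n_2$ matrix $\mathbf W$ with $2\le n_1\le n_2-4$ satisfies

$$\mathbb P\Big(\|\mathbf W^+\|\ge\frac{e\sqrt{n_2}}{n_2-n_1+1}\,t\Big)\le t^{-(n_2-n_1)},\qquad t\ge1.$$

Apply it to the transpose of $\mathbf Y'_C$, with $n_2=k$ and $n_1=k+1-b$. For large $N$ we have $4j\le b-1$, and integrating the tail gives

$$\mathbb E\|(\mathbf Y'_C)^+\|^{2i}\le2\Big(\frac{e^2}{c_0^2N}\Big)^i,\qquad1\le i\le j.$$

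Since $\binom ji(2i-1)!!\le(2j)^i$, we obtain

$$\mathbb E(1+\xi^2)^j\le1+2\sum_{i\ge1}\Big(\frac{2e^2j}{c_0^2N}\Big)^i=1+O(N^{-1/4}).$$

Let $\mathcal Z$ count the events $\mathcal A_F$ that occur. Its mean is at least $N$, and (A.7) now gives $\operatorname{var}\mathcal Z=o((\mathbb E\mathcal Z)^2)$. Hence $\mathcal Z\ge\mathbb E\mathcal Z/2$ with probability $1-o(1)$.

Finally, $\mathbb P(|(\mathbf u_F)_0|<1/N)=O(N^{-1/2})$, and this event depends only on $\mathbf Y'$. The expected number of $F$ satisfying both this event and $\mathcal A_F$ is therefore $o(\mathbb E\mathcal Z)$. Markov's inequality completes the proof. ∎

### Appendix A.6. Proof of Proposition 4.1

*Construction.* Choose an integer $L$ with $(\sqrt L/2)^{\rho/4}\ge e^{49}$, and set

$$\gamma=\frac1{6L},\qquad n=\lceil\gamma N\rceil,\qquad g=e^{8n/d},\qquad M_0=k_0+2d.$$

Then $\gamma<\min(\rho,1/25)$. Since $n/d\ge\gamma N^{1/4}$, the number $g$ grows faster than any power of $N$. Two further parameters $A\ge\bar g\ge g$ will be fixed below, first $\bar g$ and then $A$.

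Call the indices in $W=[n]$ weak, and the others strong. Let $\alpha_i=1$ for weak $i$ and $\alpha_i=A$ for strong $i$. Let $\Lambda$ be diagonal, with first $k_0-d$ entries equal to $\bar g$ and last $3d$ entries equal to $g$. For a standard Gaussian $M_0\times N$ matrix $\mathbf Z$, put

$$\bar{\mathbf H}=\Lambda\,\mathbf Z\,\mathrm{Diag}[\alpha_i].$$

The operator $\mathbf H$ is obtained by appending the row with entries

$$\tau_i=\big(A^6+\max_l\|\bar{\mathbf h}_l\|^2-\|\bar{\mathbf h}_i\|^2\big)^{1/2}.$$

Its columns have equal norms. With everything else fixed, $\tau_i=A^3+O(1/A)$ as $A\to\infty$. We write $\bar{\mathbf y},\bar{\mathbf e}$ for the first $M_0$ entries of $\mathbf y,\mathbf e$, and $y_0,e_0$ for the appended entries.

*Marginal-MAP.* It suffices to bound the error of some estimator. Discard $y_0$, and maximize the likelihood over supports of size at most $k_0+d$. In this paragraph, $\Gamma_S$, $D_S$ and $f_S$ refer to $\bar{\mathbf H}$.

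For two such supports $S\ne T$, with $U=S\cup T$, the Bhattacharyya bound and (A.1) give

$$\mathbb P_S(f_T\ge f_S)\le\int\sqrt{f_Sf_T}=\frac{(D_SD_T)^{1/4}}{\det(\frac{\Gamma_S+\Gamma_T}{2})^{1/2}}\le2^{\nu/2}\Big(\frac{D_S}{D_U}\Big)^{1/4}\Big(\frac{D_T}{D_U}\Big)^{1/4}.\tag{A.8}$$

Both ratios are at most $1$.

Let $|V|<M_0$ and $i\notin V$. Choose, as a function of $\mathbf Z_V$, a unit vector $\mathbf v$ orthogonal to the columns of $\bar{\mathbf H}_V$. Then $\Gamma_V^{-1}\succeq\mathbf v\mathbf v^\top$, so $D_{V\cup i}/D_V\ge\langle\mathbf v,\bar{\mathbf h}_i\rangle^2$. A standard normal $\xi$ satisfies $\mathbb E|\xi|^{-1/2}<2$, hence

$$\mathbb E\big[(D_V/D_{V\cup i})^{1/4}\,\big|\,\mathbf Z_V\big]\le2(\alpha_ig)^{-1/2}.\tag{A.9}$$

If $|V|<k_0-d$, we may take $\mathbf v$ supported on the first $k_0-d$ rows, and replace $g$ by $\bar g$ in (A.9).

Suppose first that $S\triangle T$ contains a strong index $i$. Apply (A.9) with $V$ equal to whichever of $S,T$ does not contain $i$. Suppose next that $|S|<k_0-d$. Apply it with $V$ equal to the smaller of $S,T$ in cardinality, and any $i\in U\setminus V$. In both cases, the mean of (A.8) is at most $2^{N/2+1}\bar g^{-1/2}$. Fix $\bar g$ so large that all these pairs contribute at most $\frac12e^{-n/d}\mathbb P(K\ge k_0-d)$ to the mean error.

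The remaining pairs have $|S|\ge k_0-d$ and $S\triangle T\subseteq W$. One of $U\setminus S$ and $U\setminus T$ has at least $\nu/2$ elements. Since $|S|,|T|\le M_0-d$, we can apply (A.9) successively to $\min(\lceil\nu/2\rceil,d)$ of them. For fixed $S$, the sum over $T$ of the means of (A.8) is thus at most

$$\sum_{\nu=1}^{2d}(2Ng^{-1/4})^\nu+2^{3n/2}(2/\sqrt g)^d\le4Ne^{-2n/d}+e^{-2n}\le\tfrac12e^{-n/d}.$$

Consequently, for every $A\ge\bar g$,

$$\mathbb E_{\mathbf Z}P_{\mathcal M}\le\mathbb P(K>k_0+d)+e^{-\gamma N/d}\,\mathbb P(K\ge k_0-d).\tag{A.10}$$

*Joint-MAP.* Given $K=k\in[k_0,k_0+d]$, the variable $|S^\star\cap W|$ is hypergeometric, with mean at least $\rho n$ and variance at most $n$. It is therefore at least $\rho n/2$ with probability $1-o(1)$.

Fix a support $S$ of size $k$ with $|S\cap W|\ge\rho n/2$. Probabilities now refer to $(\mathbf Z,\mathbf x,\mathbf e)$ given $S^\star=S$, whose law does not depend on $A$. Subvectors are extended by zeros.

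Let $V=S\setminus W$, choose $I\subseteq S\cap W$ with $|I|=d$, and put $\ell=|S\cap W|-d\in[\rho n/4,n]$. The rival will keep $I\cup V$ and replace the other $\ell$ weak columns by strong ones.

There are at least $N-k-n\ge N/5\ge\ell L$ strong indices outside $S$. Form $\ell$ disjoint groups of $L$ such indices, and consider the sets $B$ with one index in each group. For each of these $L^\ell$ sets, at most $2^\ell L^{\ell/2}$ of them differ from it in fewer than $\ell/2$ groups. Greedy selection, as in the Gilbert–Varshamov bound, gives a family $\mathcal B$ such that

$$|B\setminus B'|\ge\ell/2\quad(B\ne B'),\qquad|\mathcal B|\ge(\sqrt L/2)^\ell\ge e^{49n}.$$

Define

$$t=\frac1d\sum_{i\in S\cap W}x_i,\qquad\boldsymbol\zeta=\mathbf x_{S\cap W}-t\mathbf 1_I,\qquad\mathbf w=\mathbf Z\boldsymbol\zeta+\Lambda^{-1}\bar{\mathbf e},$$

so that

$$\bar{\mathbf y}=\Lambda\big(\mathbf w+t\,\mathbf Z\mathbf 1_I+A\,\mathbf Z\mathbf x_V\big).\tag{A.11}$$

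With probability $1-o(1)$, we have $1\le\|\boldsymbol\zeta\|\le N$. Given such an $\mathbf x$, the vector $\mathbf w/\|\boldsymbol\zeta\|$ is independent of the strong columns of $\mathbf Z$. Its entries are independent centered Gaussians with variances in $[1,1+g^{-2}]$. By Pinsker's inequality, its law is within $\sqrt N g^{-2}=o(1)$ of the standard Gaussian law in total variation.

Apply Lemma A.1 to the matrix $\mathbf Y$ whose column $0$ is $\mathbf w/\|\boldsymbol\zeta\|$ and whose other columns are the strong columns of $\mathbf Z$. Use the sets $\{0\}\cup V\cup B$, $B\in\mathcal B$, which have $k-d+1$ elements. The set $V$ is nonempty because $n<k$. The lemma is applied with $k-d$ in place of $k$, and with

$$j=M_0-(k-d)\in[2d,3d],\qquad\varepsilon=\frac{1}{gN^2},\qquad c_0=\frac{\rho\gamma}{8}.$$

Its last hypothesis holds because $(\varepsilon/(3\sqrt j))^j\ge g^{-2j}\ge e^{-48n}$.

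Multiply the resulting vector $\mathbf u$ by $\|\boldsymbol\zeta\|/u_0$, which has modulus at most $N^2$. We obtain $B\in\mathcal B$ and a vector $\mathbf c$ supported on $V\cup B$ such that $\mathbf w-\mathbf Z\mathbf c$ vanishes on the first $k-d$ rows and has norm at most $1/g$. All the other rows have gain $g$, so

$$\|\Lambda(\mathbf w-\mathbf Z\mathbf c)\|\le1.$$

Neither $B$ nor $\mathbf c$ depends on $A$.

The set $T=I\cup V\cup B$ has size $k$, and it supports

$$\mathbf x'=\mathbf x_V+\frac{\mathbf c}{A}+\Big(t-\frac1{Ad}\sum_ic_i\Big)\mathbf 1_I.$$

Let $A\to\infty$. By (A.11), $\bar{\mathbf y}-\bar{\mathbf H}\mathbf x'\to\Lambda(\mathbf w-\mathbf Z\mathbf c)$. Since $\sum_ix'_i=\sum_ix_i$, the residual in the appended row is

$$y_0-\sum_i\tau_ix_i'=e_0+\sum_i(\tau_i-A^3)(x_i-x_i')\longrightarrow e_0.$$

Equation (3) therefore gives

$$\limsup_{A\to\infty}Q_T\le1+e_0^2+\|\mathbf x_V\|^2+dt^2.$$

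Here $\|\mathbf x_V\|^2$ is chi-squared with $|V|\le k-\rho n/2$ degrees of freedom, and $\mathbb E[dt^2]\le n/d\le N^{3/4}$. The right-hand side is thus smaller than $k-\rho n/4$ with probability $1-o(1)$.

By Fatou's lemma, for all large enough $A$, we have $\min_{|T|=k}Q_T<k-\rho n/4$ with probability $1-o(1)$. On the other hand, for every $A$, the variable $Q_S$ is chi-squared with $M_0+1\ge k$ degrees of freedom. It exceeds $k-\rho n/4$ with probability $1-O(1/N)$.

There are finitely many supports, so one value $A\ge\bar g$ serves for all of them. For this value,

$$\mathbb E_{\mathbf Z}\,\mathbb P\Big(k_0\le K\le k_0+d,\ Q_{S^\star}=\min_{|T|=K}Q_T\ \Big|\ \mathbf Z\Big)\le o(1)\,\mathbb P(k_0\le K\le k_0+d).\tag{A.12}$$

*Choice of $\mathbf Z$.* Since $\frac12+\frac13<1$, Markov's inequality provides a realization for which the quantity averaged in (A.10) is at most twice its mean, and the one averaged in (A.12) is at most three times its mean. This realization satisfies (7) and (8). ∎

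### Appendix A.7. Proof of Theorem 4.2

*Item 2.* Apply Proposition 4.1 with $\rho=p/2$, $d=\lfloor N^{2/3}\rfloor$ and $k_0=\lfloor pN-d/2\rfloor$. By Hoeffding's inequality, each of $\mathbb P(K<k_0)$ and $\mathbb P(K>k_0+d)$ is at most $e^{-d^2/(2N)}$. Both claims follow from (7) and (8).

*A common estimate for items 1 and 3.* Let $\pi_k=\mathbb P(K=k)$. The sequence

$$\log\frac{\pi_k}{\pi_{k+1}}=\log\frac{(k+1)(1-p)}{(N-k)p}$$

is increasing, and is positive for $k\ge pN$. Let $s$ be its value at $k_0$, and take $d=\lfloor\sqrt{\gamma N/(2s)}\rfloor$. Suppose that $d\in[N^{1/4},N^{3/4}]$ and $k_0-d\ge pN$. Then

$$\mathbb P(K>k_0+d)\le N\pi_{k_0}e^{-sd},\qquad\mathbb P(K\ge k_0-d)\le N\pi_{k_0}e^{sd},\qquad e^{-\gamma N/d}\le e^{-2sd}.$$

Proposition 4.1 therefore gives, for large $N$,

$$P_{\mathcal M}\le4N\pi_{k_0}e^{-sd},\qquad P^\circ\ge\tfrac12\pi_{k_0},\qquad\text{with }sd\ge\tfrac12\sqrt{\gamma Ns}.\tag{A.13}$$

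*Item 1.* Take $\rho=1/2$ and $k_0=\lfloor3N/4\rfloor$. Then $\log(1/p)\le s\le\log(4/p)$. The conditions on $d$ hold for large $N$, uniformly over $1/N\le p\le1/2$, and (A.13) proves the claim.

*Item 3.* Take $\rho=p$, $u=\sqrt{NE_0}\in[N^{2/3},N/4]$ and $k_0=\lfloor pN+u\rfloor$. The number $s$ is the increment of $x\mapsto\log\frac{x}{1-x}$ between $p$ and $\frac{k_0+1}{N+1}$. Hence $2u/N\le s\le C_pu/N$. It follows that

$$c_p\sqrt N\le d\le\frac{N}{2\sqrt u}\le\min\{N^{2/3},u/2\},$$

so (A.13) applies. It gives $P^\circ\ge e^{c_p\sqrt u}P_{\mathcal M}$.

It remains to locate $E$. By (A.13) and Hoeffding's inequality, $P_{\mathcal M}\le\pi_{k_0}\le e^{-u^2/N}$, so $E\ge E_0$. Conversely, $\theta(U)=1$ when $|U|=M+1$, and $pN\le M+1\le\min(N,pN+3u)$. Lemma 2.1 and the standard bound $\pi_k\ge e^{-N\mathrm{KL}(k/N\|p)}/(N+1)$ give

$$NP_{\mathcal M}\ge\Phi_p\ge\pi_{M+1}\ge\frac{1}{N+1}\exp\Big(-\frac{9u^2}{Np(1-p)}\Big).$$

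Thus $E\le C_pE_0$, and $\sqrt u=(NE_0)^{1/4}$ has the same order as $(NE)^{1/4}$. ∎

## References

Arias-Castro, E., Lounici, K., 2014. Estimation and variable selection with exponential weights. Electron. J. Stat. 8, 328–354.

Barbault, P., Kowalski, M., Soussen, C. Bernoulli and Gauss take a look at the MAP. Preprint.

Champagnat, F., Goussard, Y., Idier, J., 1996. Unsupervised deconvolution of sparse spike trains using stochastic approximation. IEEE Trans. Signal Process. 44, 2988–2998.

Feder, M., Merhav, N., 2002. Universal composite hypothesis testing: a competitive minimax approach. IEEE Trans. Inf. Theory 48, 1504–1517.

Gao, M., Aragam, B., 2025. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gao, M., Tai, W.M., Aragam, B., 2023. KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

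Gassiat, E., Monfront, F., Goussard, Y., 1992. On simultaneous signal estimation and parameter identification using a generalized likelihood approach. IEEE Trans. Inf. Theory 38, 157–162.

Grimmett, G., 1999. Percolation, 2nd ed. Springer, Berlin.

Guo, Y., Zhu, Z., Fan, J., 2020. Best subset selection is robust against design dependence. arXiv:2007.01478.

Halko, N., Martinsson, P.G., Tropp, J.A., 2011. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review 53, 217–288.

Kaas, R., Buhrman, J.M., 1980. Mean, median and mode in binomial distributions. Statistica Neerlandica 34, 13–18.

Mendel, J.M., 1983. Optimal Seismic Deconvolution. Academic Press, New York.

Rudra, A., Uurtamo, S., 2010. Two theorems in list decoding. arXiv:1001.1781.

Sokolić, J., Renna, F., Calderbank, R., Rodrigues, M.R.D., 2016. Mismatch in the classification of linear subspaces: sufficient conditions for reliable classification. IEEE Trans. Signal Process. 64, 3035–3050.

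Soussen, C., Idier, J., Brie, D., Duan, J., 2011. From Bernoulli-Gaussian deconvolution to sparse signal restoration. IEEE Trans. Signal Process. 59, 4572–4584.

Wainwright, M.J., 2009. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans. Inf. Theory 55, 5728–5741.
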